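# Combining Combined Forecasts with Reported Variances: A Sharp Minimax Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ experts with equally precise, equicorrelated Gaussian forecasts average once with their neighbors in an undirected network and then report to a decision-maker. Fernandes (2026) shows that the network-dependent part of the variance of the mean report, suitably normalized, can stay near $1/4$ as $n$ grows. This paper determines how far better aggregation can lower that worst case. On some connected networks no estimator goes below $1/(4\sqrt n)$, even if the network is known. The main result is that this limit can be approached without knowing the network. If experts also report their posterior variances, a weighted average attains $1/(4\sqrt n)+3/(4n)$ on every network. Learning all the links therefore improves the worst-case guarantee by the equivalent of at most twelve forecasts. When weights are instead proportional to a fixed function of each expert's degree, the best worst-case exponent falls from $1/2$ to $\sqrt2-1$. It is attained by raising degrees to the power $\sqrt2$.

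*JEL Classification:* C44, C53, D83, D85.

*Keywords:* forecast combination, networks, minimax aggregation, degree sequences.

## 1. Introduction

Experts who consult one another report forecasts with overlapping content. An average of their reports counts some original forecasts many times and others hardly at all. Fernandes (2026) measures the resulting loss by a statistic $Q$, whose reciprocal is the number of original forecasts that the combined forecast is worth. It equals $1/n$ on regular networks and tends to $1/4$ on stars. A panel of any size may thus be worth only about four forecasts.

This loss has three possible sources. The decision-maker uses equal weights, she does not know who consulted whom, and communication may itself destroy information. This paper separates them. The distinction matters for survey design, because asking experts how uncertain they are is much easier than mapping their contacts.

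An example shows how information can be destroyed. Take $k$ core experts who all consult one another, and give each of them $k$ followers who consult nobody else. Each expert reports the mean of the forecasts he sees, including his own. Now lower every core forecast by one unit and raise every follower's forecast by one unit. Each follower sees one change of each sign, and each core expert sees $k$ of each sign, so no report moves. The decision-maker cannot detect this change, although it raises almost every forecast. For $k=100$, the 10,100 reports are worth fewer than 397 original forecasts, however they are processed.

The main result shows that this example is essentially the worst, even for a decision-maker who never sees the network. She needs only each expert's posterior variance, which reveals how many forecasts he saw. With 10,100 experts, she can then secure the precision of more than 390 original forecasts on every network. In general, the best worst-case guarantee lies between $4\sqrt n-12$ and $4\sqrt n$ forecasts, both with and without knowledge of the network. The guarantee extends to independent forecasts with unequal, known precisions.

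Two further results concern restricted settings. If weights are proportional to a function of degree that is the same for all panels, the best worst-case decay exponent of $Q$ is $\sqrt2-1$. If the network is a tree, the best degree-based weights give a worst case of order $n^{-2/3}$.

## 2. Literature review and contribution

The optimal weights of Bates and Granger (1969) and Winkler (1981) require the covariance matrix of the forecasts. A later literature studies aggregation under unknown dependence (Arieli, Babichenko, and Smorodinsky, 2018; Levy and Razin, 2022) and the value of putting additional questions to experts (Frongillo et al., 2025). Covariance intersection (Julier and Uhlmann, 1997) uses reported variances and permits arbitrary correlations. For scalar forecasts it guarantees only the variance of the best single report, which need not fall as the panel grows.

A second literature asks when communication preserves collective accuracy. Golub and Jackson (2010) study the limit of repeated averaging. Bullo, Fagnani, and Franci (2020) characterize when the mean opinion remains consistent after finitely many rounds. Bayesian agents who know the network and communicate long enough reach the efficient estimate (DeMarzo, Vayanos, and Zwiebel, 2003; Mossel, Olsman, and Tamuz, 2016).

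Two papers are closest to this one. Fernandes (2026) introduces the model and analyzes equal weights. He notes that an observed network causes no loss when its adjacency matrix is invertible, and leaves optimal aggregation and robustness to an unobserved network as open directions. Stolarczyk et al. (2018) study an observer who knows a feedforward network. They give a row-space criterion for information loss, and an example whose optimal variance tends to $1/4$. In the present terms, that example is a star whose center does not report. Proposition 2 below excludes such examples when links are reciprocal and everyone reports.

The core-and-followers construction is familiar from work on local majorities and signed domination, where about $\sqrt n$ nodes can control every neighborhood (Linial et al., 1993; Huang et al., 2013). The upper bound uses two standard devices: least favorable covariance matrices (Verdú and Poor, 1984) and moment relaxations of binary variables (Lovász and Schrijver, 1991). The new ingredient is Lemma 2. It extends the counting bound behind those domination results to real values and to random networks with fixed degrees, with the neighborhood constraints holding only in expectation.

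## 3. Model

*Forecasts.* There are $n\ge2$ experts, and $\theta\in\mathbb R$ is unknown. The original forecasts are
$$\mathbf x=(\theta+\xi)\mathbf 1+\boldsymbol\eta,\qquad \xi\sim\mathcal N(0,\rho\sigma^2),\quad \boldsymbol\eta\sim\mathcal N\big(\mathbf 0,(1-\rho)\sigma^2I\big),$$
where $\xi$ and $\boldsymbol\eta$ are independent. The variance $\sigma^2>0$ and the correlation $\rho\in[0,1)$ are known.

*Network and reports.* A network is a connected undirected graph with a loop at every node. Its adjacency matrix $A$ is symmetric and binary, with $A_{ii}=1$. Write $N_i=\{j:A_{ij}=1\}$, $\mathbf d=A\mathbf 1$ and $D=\operatorname{diag}(\mathbf d)$. Under a flat prior, expert $i$ has posterior mean and variance
$$y_i=\frac1{d_i}\sum_{j\in N_i}x_j,\qquad \sigma^2\Big[\rho+\frac{1-\rho}{d_i}\Big].$$
Reporting this variance is equivalent to reporting the degree $d_i$.

*Accuracy.* For any estimator $\hat\theta(\mathbf y)$, define $Q(\hat\theta,A)$ by
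$$\sup_\theta\mathbb E\big(\hat\theta(\mathbf y)-\theta\big)^2=\sigma^2\big[\rho+(1-\rho)\,Q(\hat\theta,A)\big].$$
The mean of $m$ original forecasts has $Q=1/m$, so we call $1/Q$ the *effective number of forecasts*. For a linear rule $\boldsymbol\omega'\mathbf y$ with $\mathbf 1'\boldsymbol\omega=1$ and $\omega_i$ proportional to $d_iw_i$,
$$Q(\boldsymbol\omega,A)=\|AD^{-1}\boldsymbol\omega\|^2=\frac{\|A\mathbf w\|^2}{(\mathbf d'\mathbf w)^2}.\tag{1}$$
This is the sum of the squared coefficients that the rule places on the original forecasts. Equal weights give the statistic of Fernandes (2026).

## 4. Main Results

Appendix A proves the propositions, using two lemmas established in Appendix B.

### 4.1. A Limit on All Aggregation Rules

We begin with a decision-maker who knows the network and may use any estimator.

**Proposition 1.** *For every $n\ge2$ there is a network $A$ on $n$ nodes such that every estimator $\hat\theta(\mathbf y)$ satisfies*
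$$Q(\hat\theta,A)\ge\frac1{4\sqrt n}.$$

The proof adapts the introductory example to every panel size. The loss arises because $A$ has a null vector that points almost in the direction of $\mathbf 1$. Neither nonlinear rules nor information about the links can repair it.

### 4.2. Attaining the Limit with Reported Variances

Let $\mathcal G(\mathbf d)$ be the set of networks with degree vector $\mathbf d$, which is assumed nonempty.

**Definition 1.** The *degree-based minimax value* is
$$V(\mathbf d)=\min_{\boldsymbol\omega\ge0,\ \mathbf 1'\boldsymbol\omega=1}\ \max_{A\in\mathcal G(\mathbf d)}Q(\boldsymbol\omega,A).$$

The decision-maker can always follow the best-connected expert, or weight experts in proportion to their degrees. Hence
$$V(\mathbf d)\le\min\Big\{\frac1{\max_i d_i},\ \frac{\sum_id_i^2}{(\sum_id_i)^2}\Big\}\le\Big(\sum_id_i\Big)^{-1/2}\le\frac1{\sqrt{3n-2}}.$$
The first inequality gives the efficient value $1/n$ on stars and on regular networks. The last shows that the order $n^{-1/2}$ is elementary, but it exceeds the bound of Proposition 1 by a factor of more than two. The next result closes this gap.

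**Proposition 2.** *For every degree vector $\mathbf d$ of a network on $n$ nodes,*
$$V(\mathbf d)\le\frac1{4\sqrt n}+\frac3{4n}.$$
*Weights with this guarantee are obtained by minimizing a convex function whose values are given by a semidefinite program of size polynomial in $n$.*

Let $R_n^{\rm net}=\max_A\inf_{\hat\theta}Q(\hat\theta,A)$ be the worst case when the network is known. Let $R_n^{\rm deg}=\max_{\mathbf d}V(\mathbf d)$ be the worst case for weighted averages based on degrees. Clearly $R_n^{\rm net}\le R_n^{\rm deg}$. Since $4n/(\sqrt n+3)\ge4\sqrt n-12$, the two propositions give the following.

**Corollary 1.** *For every $n\ge2$,*
$$4\sqrt n-12\le\frac1{R_n^{\rm deg}}\le\frac1{R_n^{\rm net}}\le4\sqrt n.$$

Once variances are reported, knowledge of the links, negative weights and nonlinear processing together add at most twelve effective forecasts to the guarantee. This is a comparison of worst cases. On a particular network, knowing the links may be worth more.

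The difficulty in Proposition 2 is that one weight vector must serve all networks with the given degrees. In effect, the decision-maker faces a random network. The proof shows that randomization adds almost nothing to the worst case as long as it leaves the degrees fixed.

### 4.3. Unequal Precisions

Suppose, in this subsection only, that the Gaussian errors are independent with commonly known precisions $\tau_1,\dots,\tau_n>0$. Expert $i$ reports his posterior precision and mean,
$$d_i=\sum_{j\in N_i}\tau_j,\qquad y_i=\frac1{d_i}\sum_{j\in N_i}\tau_jx_j.$$
Direct access to $\mathbf x$ would give variance $1/\sum_i\tau_i$.

**Proposition 3.** *There is a weighted average of the reports, with nonnegative weights depending only on $(\boldsymbol\tau,\mathbf d)$, whose variance is at most*
$$\frac{\sqrt n+3}{4}\cdot\frac1{\sum_i\tau_i}$$
*on every network satisfying $A\boldsymbol\tau=\mathbf d$.*

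By Proposition 1, equal precisions already force a factor of $\sqrt n/4$. Unequal precisions therefore raise the worst-case factor by at most $3/4$.

## 5. Restricted Rules and Restricted Networks

### 5.1. Fixed Weighting Schedules

The weights in Proposition 2 depend on the whole degree vector. A simpler procedure scores each expert separately and then normalizes the scores.

**Definition 2.** A *schedule* is a function $f:\{2,3,\dots\}\to(0,\infty)$ that does not depend on $n$. It assigns the weights $\omega_i=f(d_i)/\sum_jf(d_j)$. Let $R_n(f)$ be the largest resulting value of $Q$ over networks on $n$ nodes.

The two usual schedules fail on stars. Equal weights give $Q\to1/4$. The schedule $f(d)=d$, which is inverse-variance weighting when $\rho=0$, gives $Q=(n^2+4n-4)/(3n-2)^2\to1/9$.

**Proposition 4.**

1. *The schedule $f(d)=d^{\sqrt2}$ satisfies $R_n(f)\le n^{-(\sqrt2-1)}$ for all $n\ge 2$.*
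2. *No schedule satisfies $R_n(f)=O(n^{-\gamma})$ with $\gamma>\sqrt2-1$.*
3. *A schedule satisfies $R_n(f)=O(n^{-\gamma})$ for every $\gamma<\sqrt2-1$ if and only if $\log f(d)/\log d\to\sqrt2$ as $d\to\infty$.*

Two structures determine the exponent. A steep schedule overweights a clique, whose members are all precise but repeat the same information. A flat schedule overweights the neighbors of a hub, whose reports all contain the hub's original error. For $f(d)=d^\alpha$ with $\alpha\ge1$, these structures limit the exponent to $1/(1+\alpha)$ and $2(\alpha-1)/\alpha^2$, respectively. The two limits meet at $\alpha=\sqrt2$.

### 5.2. Trees

The upper bound in Fernandes (2026) concerns trees. The degrees reveal when the network is a tree, since this is equivalent to $\sum_id_i=3n-2$.

**Proposition 5.** *If $\mathbf d$ is the degree vector of a tree, then $V(\mathbf d)\le3n^{-2/3}$. Conversely, there is a constant $c>0$ such that, for all large $n$, some tree has a degree vector $\mathbf d$ with*
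$$\max_{A\in\mathcal G(\mathbf d)}Q(\boldsymbol\omega,A)\ge c\,n^{-2/3}$$
*for every real vector $\boldsymbol\omega$ summing to one.*

The star is asymptotically the worst tree under equal weights, but it causes no loss once variances are reported. The lower bound instead uses a hub with about $n^{2/3}$ neighbors. Such a hub affects enough reports to distort an average, yet sees too few forecasts to replace that average.

## 6. Conclusion

After one round of reciprocal communication, $n$ equally precise Gaussian forecasts are worth $4\sqrt n+O(1)$ original forecasts in the worst case. A weighted average based on reported variances attains this value, so a decision-maker concerned with the worst case gains very little from mapping the network. No fixed weighting schedule attains even the right exponent.

Three questions remain open: the exact additive term in Corollary 1, a closed form for weights attaining the constant $1/4$, and whether nonlinear rules improve on Proposition 5.

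## Appendix A. Proofs of main results

**Proof of Proposition 1.** For $n\le16$, Lemma 1 with $\Pi=I$ gives $Q\ge1/n\ge1/(4\sqrt n)$ on any network.

Let $n\ge17$, and let $m$ be the largest even integer not exceeding $n$. Choose $k$ with $k(k-1)<m\le k(k+1)$, so that $k\ge4$. Start from a clique of $k$ core nodes with $k$ leaves attached to each.

The following operation lowers the number of nodes by two. Delete one leaf from each of the core nodes $1,2,3,4$. Add two adjacent nodes, joining the first to core nodes $1,2$ and the second to core nodes $3,4$. Performing this operation $(k(k+1)-m)/2<k$ times gives a connected network on $m$ nodes.

Set $v_i=-1$ on the core and $v_i=1$ elsewhere. The set $N_i$ contains $k$ nodes of each sign if $i$ is in the core, one of each sign if $i$ is a leaf, and two of each sign otherwise. Thus $A\mathbf v=\mathbf 0$. If $n=m+1$, add a node adjacent to every member of $N_1$ and give it the value $0$. This preserves $A\mathbf v=\mathbf 0$.

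Let $\Pi$ be the orthogonal projection onto $\mathbf v^\perp$. Then $A\Pi=A$, and
$$\|\Pi\mathbf 1\|^2=n-\frac{(m-2k)^2}{m}=(n-m)+4k-\frac{4k^2}m.$$
Here $n-m\le1$, $k\le\sqrt m+\frac12$, and $4k^2/m\ge4k/(k+1)\ge3$. Hence $\|\Pi\mathbf 1\|^2\le4\sqrt n$, and Lemma 1 completes the proof. For $n=k(k+1)$ the displayed value is $4k^2/(k+1)$, which gives the figure in the introduction. ∎

**Proof of Propositions 2 and 3.** For Proposition 2, set $\boldsymbol\tau=\mathbf 1$. Write $T=\operatorname{diag}(\boldsymbol\tau)$ and
$$W=\{\mathbf w\ge0:\mathbf d'\mathbf w=1\}.$$
For $\mathbf w\in W$, use the weights $\omega_i=d_iw_i$. The quantity $\mathbf w'ATA\mathbf w$ equals $Q$ in Proposition 2 and the variance in Proposition 3. It suffices to find $\mathbf w\in W$ for which this quantity is at most $(\sqrt n+3)/(4\sum_i\tau_i)$ on all networks with $A\boldsymbol\tau=\mathbf d$.

*Step 1: a relaxation.* Call a random real symmetric matrix $A$ with square-integrable entries *admissible* if
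$$A_{ii}=1\ \text{ and }\ A\boldsymbol\tau=\mathbf d\ \text{ almost surely},\qquad \mathbb E[A_{ij}^2]=\mathbb E[A_{ij}]\ \text{ for all }i,j.\tag{2}$$
Every network with $A\boldsymbol\tau=\mathbf d$ is admissible. Let $\mathcal B=\{\mathbb E[ATA]:A\text{ admissible}\}$.

Let $\Gamma$ be the second-moment matrix of the vector $(1,(A_{ij})_{i<j})$. It is positive semidefinite, with first diagonal entry one. Writing the row constraints as $\mathbb E[((A\boldsymbol\tau)_i-d_i)^2]=0$ turns (2) into linear equations in $\Gamma$. Conversely, every matrix $\Gamma$ with these properties is realized by a Gaussian vector, and hence by an admissible $A$.

Since $\mathbb E[A_{ij}]=\mathbb E[A_{ij}^2]\ge(\mathbb E[A_{ij}])^2$, the diagonal entries of $\Gamma$ lie in $[0,1]$. The feasible matrices $\Gamma$ therefore form a compact convex set, and so does their linear image $\mathcal B$. The convex function
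$$\Phi(\mathbf w)=\max_{B\in\mathcal B}\mathbf w'B\mathbf w$$
is the value of a semidefinite program in $\Gamma$ of polynomial size. We bound $\lambda=\min_W\Phi$.

*Step 2: a least favorable matrix.* The function $\mathbf w'B\mathbf w$ is continuous, convex in $\mathbf w$ and linear in $B$. Both $W$ and $\mathcal B$ are compact and convex, so the minimax theorem (Sion, 1958) gives a saddle point $(\mathbf w^*,B^*)$ with value $\lambda$. Write $B^*=\mathbb E[ATA]$ with $A$ admissible. Because $\boldsymbol\tau'A\mathbf w^*=\mathbf d'\mathbf w^*=1$ almost surely, $\lambda>0$.

The vector $\mathbf w^*$ minimizes $\mathbf w'B^*\mathbf w$ on $W$. The set $W$ contains the vector whose only nonzero entry is $1/d_i$ in position $i$. The directional derivative at $\mathbf w^*$ toward this vector is nonnegative, which gives $(B^*\mathbf w^*)_i\ge\lambda d_i$. The random vector $\mathbf z=A\mathbf w^*/\lambda$ therefore satisfies
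$$\mathbb E[AT\mathbf z]\ge\mathbf d,\qquad \sum_i\tau_i\,\mathbb E[z_i]=\frac1\lambda,\qquad\sum_i\tau_i\,\mathbb E[z_i^2]=\frac1\lambda.$$

*Step 3: the bound.* Put $q_i=\mathbb E[z_i^2]/4$ and $r_i=\mathbb E[(z_i-2)^2]/4$. Step 2 gives
$$\sum_i\tau_iq_i=\frac1{4\lambda},\qquad\sum_i\tau_ir_i=\sum_i\tau_i-\frac3{4\lambda}.$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$\sum_i\tau_i-\frac3{4\lambda}\le\sqrt n\,\Big(\sum_i\tau_i^2r_i^2\Big)^{1/2}\le\frac{\sqrt n}{4\lambda}.$$
Hence $\lambda\le(\sqrt n+3)/(4\sum_i\tau_i)$. ∎

**Proof of Proposition 4.** Write $F=\sum_if(d_i)$. The coefficient on the original forecast $x_j$ is
$$c_j=\frac1F\sum_{i\in N_j}\frac{f(d_i)}{d_i},$$
and $Q=\sum_jc_j^2$.

*Step 1: the upper bound.* Let $f(d)=d^\alpha$ with $\alpha=\sqrt2$. Hölder's inequality gives
$$\sum_{i\in N_j}d_i^{\alpha-1}\le d_j^{1/\alpha}F^{1-1/\alpha},$$
so $c_j\le(d_j/F)^{1/\alpha}$. Since $2/\alpha=\alpha$ and $F\ge n$,
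$$Q\le F^{-\alpha}\sum_jd_j^\alpha=F^{1-\alpha}\le n^{1-\sqrt2}.$$
This proves part 1.

For the remaining parts, suppose that $R_n(f)\le Cn^{-\gamma}$ for all $n$. We may take $C\ge1$ and $0<\gamma<1$. Rescale $f$ so that $f(3)=1$. Let $b$ and $\bar b$ be the lower and upper limits of $\log f(d)/\log d$. Subdividing a link by $L$ new nodes leaves all old degrees unchanged and adds $L$ to both $n$ and $F$.

*Step 2: cliques.* Take $k\ge3$ with $f(k)\ge1$. Subdivide one link of a $k$-clique by $\lceil kf(k)\rceil$ nodes. Then $n\ge kf(k)$ and $F\le3kf(k)$.

Each clique member still observes at least $k-1$ clique forecasts. The coefficients on these $k$ forecasts therefore sum to at least $(k-1)f(k)/F\ge2/9$. By Cauchy–Schwarz,
$$\frac4{81k}\le Q\le C\,(kf(k))^{-\gamma}.$$
Thus $f(k)=O(k^{1/\gamma-1})$. This bound is trivial when $f(k)<1$. Hence
$$\bar b\le\frac1\gamma-1.\tag{3}$$

*Step 3: hubs.* Let $a\ge4$ be even, and let $h\ge a$. Place $h-1$ nodes on a circle and join each to the $(a-2)/2$ nearest nodes on either side. Join all of them to a hub. The circle nodes have degree $a$, and the hub has degree $h$. Put $X=(h-1)f(a)$, and subdivide one circle link by $\lceil X\rceil$ nodes.

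Suppose that $X\ge1$ and $f(h)\le X$. Then $n\ge X$ and $F\le4X$. The coefficient on the hub's forecast is at least $X/(aF)\ge1/(4a)$, so $1/(16a^2)\le CX^{-\gamma}$. In contrapositive form,
$$(h-1)f(a)>(16Ca^2)^{1/\gamma}\quad\Longrightarrow\quad f(h)>(h-1)f(a).\tag{4}$$

Taking $a=4$ and $h\to\infty$ in (4) gives $b\ge1$. By (3), $b$ is finite and $2/\gamma-b>1$.

Now fix $0<s<1/(2/\gamma-b)$ and take $a=2\lceil h^s\rceil$. Since $s<1$, we have $4\le a\le h$ for large $h$. Moreover,
$$(h-1)f(a)\ge h^{1+sb-o(1)},\qquad(16Ca^2)^{1/\gamma}=O(h^{2s/\gamma}).$$
Because $1+sb>2s/\gamma$, implication (4) applies for all large $h$ and yields $b\ge1+sb$. Letting $s$ increase to $1/(2/\gamma-b)$ and rearranging gives
$$\gamma\le\frac{2(b-1)}{b^2}.\tag{5}$$

*Step 4: conclusion.* The right side of (5) is strictly increasing on $[1,\sqrt2]$ and equals $\sqrt2-1$ at $b=\sqrt2$. So if $b\le\sqrt2$, then $\gamma\le\sqrt2-1$. If $b>\sqrt2$, then (3) gives $\gamma<1/(1+\sqrt2)=\sqrt2-1$. This proves part 2.

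If the assumed bound holds for every $\gamma<\sqrt2-1$, then (3) gives $\bar b\le\sqrt2$ and (5) gives $b\ge\sqrt2$. Conversely, suppose $b=\bar b=\sqrt2$, and let $\epsilon>0$. There is a constant $M$ such that $f(d)/d^{\sqrt2}$ lies between $(Mn^\epsilon)^{-1}$ and $Mn^\epsilon$ whenever $2\le d\le n$. Each $c_j$ is then at most $M^2n^{2\epsilon}$ times its value in Step 1. Hence $R_n(f)\le M^4n^{4\epsilon+1-\sqrt2}$, which proves part 3. ∎

**Proof of Proposition 5.** *Upper bound.* Every network in $\mathcal G(\mathbf d)$ is a tree. Let $H=\{i:d_i\ge n^{1/3}\}$ and $U=\sum_{i\in H}d_i$, so that $|H|\le Un^{-1/3}$.

If $U\ge n^{2/3}$, let $\mathbf w$ in (1) be the indicator of $H$. In a tree, $|N_i\cap N_j|\le2$ for $i\ne j$. Therefore
$$Q=\frac1{U^2}\sum_{i,j\in H}|N_i\cap N_j|\le\frac{U+2|H|^2}{U^2}\le3n^{-2/3}.$$
If $U<n^{2/3}$, take $\mathbf w=\mathbf 1$. Then $\sum_id_i^2\le3n^{4/3}+U^2\le4n^{4/3}$ and $\sum_id_i\ge2n$, so $Q\le n^{-2/3}$.

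*Lower bound.* Let $m=\lceil n^{2/3}\rceil$. For large $n$, form a tree $A$ on $n$ nodes from a hub and $m$ paths. Each path has at least three nodes and is joined to the hub at one end. Let $\mathbf d$ be the degree vector of this tree.

The worst case over $\mathcal G(\mathbf d)$ is convex in $\boldsymbol\omega$ and invariant under permutations of experts of equal degree. Averaging over these permutations, we may assume that $\mathbf w=D^{-1}\boldsymbol\omega$ equals $u_0$ at the hub, $u_2$ at the leaves and $u_3$ elsewhere.

Let $Q=\|A\mathbf w\|^2$. The coordinates of $A\mathbf w$ at the hub, at its $m$ neighbors and at the $m$ leaves give, respectively,
$$|u_0+mu_3|\le\sqrt Q,\qquad|u_0+2u_3|\le\sqrt{Q/m},\qquad|u_2+u_3|\le\sqrt{Q/m}.$$
Hence $|u_3|\le2\sqrt Q/(m-2)$, and both $|u_0|$ and $|u_2|$ are $O(\sqrt{Q/m})$. It follows that
$$1=\mathbf d'\mathbf w\le(m+1)|u_0|+2m|u_2|+3n|u_3|=O\big(n^{1/3}\sqrt Q\big),$$
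with an absolute implied constant. Thus $Q\ge c\,n^{-2/3}$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1.** *Let $A$ be a network, and let $\Pi$ be an orthogonal projection with $A\Pi=A$. Then $Q(\hat\theta,A)\ge1/\|\Pi\mathbf 1\|^2$ for every estimator $\hat\theta(\mathbf y)$.*

*Proof.* Let $\mathbf u=\Pi\mathbf 1$, which is nonzero because $A\mathbf u=\mathbf d$. The reports are a function of $\Pi\mathbf x=t\mathbf u+\boldsymbol\zeta$, where
$$t=\theta+\xi+\frac{\mathbf u'\boldsymbol\eta}{\|\mathbf u\|^2},\qquad\boldsymbol\zeta=\Big(\Pi-\frac{\mathbf u\mathbf u'}{\|\mathbf u\|^2}\Big)\boldsymbol\eta.$$
The vector $\boldsymbol\zeta$ is independent of $t$, and its law does not depend on $\theta$. Any estimator is therefore a randomized estimator based on the single observation
$$t\sim\mathcal N\big(\theta,\ \sigma^2[\rho+(1-\rho)/\|\mathbf u\|^2]\big).$$
The minimax squared error for an unrestricted normal mean equals the variance of the observation (Lehmann and Casella, 1998, Section 5.1). ∎

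**Lemma 2.** *Let $\boldsymbol\tau$ be a positive vector, let $T=\operatorname{diag}(\boldsymbol\tau)$, and let $A$ be admissible in the sense of (2). Let $\mathbf z$ be a square-integrable random vector, possibly dependent on $A$, with $\mathbb E[AT\mathbf z]\ge\mathbf d$ coordinatewise. Put $q_i=\mathbb E[z_i^2]/4$ and $r_i=\mathbb E[(z_i-2)^2]/4$. Then*
$$\sum_i\tau_i^2r_i^2\le\Big(\sum_i\tau_iq_i\Big)^2.$$

Equality holds in the introductory example, with $\boldsymbol\tau=\mathbf 1$, $z_i=2$ on the core and $z_i=0$ on the followers.

*Proof.* Let $e_i=z_i-\mathbb E[z_i]$, let $s_i$ be the standard deviation of $z_i$, and put $g_i=q_i+r_i\ge0$. Direct expansion gives
$$\mathbb E[z_i-1]=q_i-r_i,\qquad 2g_i-1=\mathbb E[(z_i-1)^2]=(q_i-r_i)^2+s_i^2.$$
Consequently,
$$(g_i-1)^2+s_i^2=g_i^2-(q_i-r_i)^2=4q_ir_i.\tag{6}$$
Define the random variables
$$K_{ij}=\tfrac12\big[g_i(z_j-1)+g_j(z_i-1)-e_i-e_j\big].$$

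*Step 1: the weighted sum is nonnegative.* Since $A$ is symmetric and $A\boldsymbol\tau=\mathbf d$ almost surely,
$$\sum_{i,j}\tau_i\tau_j\,\mathbb E[A_{ij}K_{ij}]=\sum_i\tau_ig_i\big(\mathbb E[(AT\mathbf z)_i]-d_i\big)-\sum_i\tau_id_i\,\mathbb E[e_i]\ge0.\tag{7}$$
The first sum on the right is nonnegative by hypothesis, and the second is zero. This is the step that requires the degrees to be nonrandom.

*Step 2: a bound for each pair.* Substituting $z_i-1=q_i-r_i+e_i$ gives
$$K_{ij}=q_iq_j-r_ir_j+\tfrac12\big[(g_i-1)e_j+(g_j-1)e_i\big].$$
Thus $\mathbb E[K_{ij}]=q_iq_j-r_ir_j$. By the triangle inequality in $L^2$, Cauchy–Schwarz in $\mathbb R^2$ and (6), the standard deviation of $K_{ij}$ is at most
$$\tfrac12\big(|g_i-1|\,s_j+s_i\,|g_j-1|\big)\le\tfrac12\sqrt{4q_ir_i}\,\sqrt{4q_jr_j}=2\sqrt{q_iq_jr_ir_j}.$$

Let $p=\mathbb E[A_{ij}]$. By (2), $A_{ij}$ has variance $p(1-p)$, so $p\in[0,1]$. Bounding the covariance of $A_{ij}$ and $K_{ij}$ by the product of their standard deviations gives
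$$\begin{aligned}\mathbb E[A_{ij}K_{ij}]&\le p\,(q_iq_j-r_ir_j)+2\sqrt{p(1-p)\,q_iq_jr_ir_j}\\&=q_iq_j-\Big(\sqrt{(1-p)\,q_iq_j}-\sqrt{p\,r_ir_j}\Big)^2.\end{aligned}$$
For $i\ne j$, the right side is at most $q_iq_j$. For $i=j$ we have $p=1$, so it equals $q_i^2-r_i^2$. Inserting these bounds into (7) yields
$$0\le\Big(\sum_i\tau_iq_i\Big)^2-\sum_i\tau_i^2r_i^2.\qquad∎$$
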